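# Minimax Density Estimation up to the Boundary for Sampled Positive Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive economic time series are often both highly persistent and concentrated near zero. We determine how these two features jointly limit density estimation. The data are $n$ observations, $\Delta$ apart, of a stationary diffusion. Near the origin its squared diffusion coefficient has order $x^\gamma$, $0\le\gamma<2$, and its density is $x^{\nu-1}$ times a positive function with $s\ge2$ derivatives. We assume a tail condition, that $\gamma$, $s$ and $\Delta\le1$ are known, and that the span $T=n\Delta$ grows at least like a power of $n$. We obtain the minimax rate in probability for the log density, uniformly in $x\in(0,1]$, and for the unknown exponent $\nu$. The rates have a phase transition exactly where the origin ceases to be attainable. The lower bounds use an information inequality for degenerate diffusions that is uniform in $\Delta$. When $\gamma=\nu=1$, the squared diffusion coefficient is asymptotically linear at zero, and persistence dominates, we also find the exact minimax constant for $f(0)$. If $f'(0)\neq0$, the gamma kernel estimator misses this constant by a factor of at least $s$.

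*Key words:* Boundary problem, Feller condition, Gamma kernel, Minimax rate, Persistence, Square-root diffusion.

## 1 Introduction

Volatilities, interest rates and trade durations are positive, and their marginal densities can carry much of their mass close to zero. For i.i.d. data the resulting boundary problem is well studied. Chen (2000) introduces the gamma kernel estimator, Bouezmarni and Scaillet (2005) consider densities with a pole, and Ouimet (2026) studies the minimax properties of the estimator.

Bouezmarni and Rombouts (2006) extend the gamma kernel to $\alpha$-mixing series and find the i.i.d. asymptotics unchanged. Their simulations show what this leaves out. With persistence calibrated to duration data, the mean integrated squared error is up to about eight times its i.i.d. value. Pritsker (1998) reports a related failure of mixing asymptotics for interest rates. It is therefore natural to ask how well the density of a persistent positive series can be estimated near zero, by any method.

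The standard way to retain persistence in the limit is to sample a diffusion at a small step $\Delta$ over a span $T=n\Delta$. With a continuous record, the squared error at an interior point has order $1/T$; see Castellana and Leadbetter (1986) and Kutoyants (2004). For sampled, uniformly elliptic scalar diffusions, Amorino and Gloter (2022) obtain the order $n^{-2s/(2s+1)}+1/T$. They prove their lower bound by Malliavin calculus. Gobet, Hoffmann and Reiss (2004) and Chorowski (2018) estimate the coefficients of nondegenerate reflected diffusions.

These results exclude the boundary of the basic positive model, the square-root process of Feller (1951) and Cox, Ingersoll and Ross (1985), abbreviated CIR. Its diffusion coefficient vanishes at zero, and its density may vanish there, be finite or have a pole. The Feller condition, which decides whether zero is reached, is known to matter for parametric inference (Overbeck, 1998). We know of no nonparametric minimax theory at such a boundary.

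This paper provides one. We consider diffusions with a squared diffusion coefficient of order $x^\gamma$, $0\le\gamma<2$, and a density $x^{\nu-1}e^{\ell(x)}$, where $\ell$ has $s\ge2$ derivatives. We assume a tail condition, that $\gamma$, $s$ and $\Delta\le1$ are known, and that $T$ is at least a power of $n$. There are three contributions.

First, we give matching upper and lower bounds for the log density at every $x\in(0,1]$, and for the unknown exponent $\nu$. A special case is the classical problem of a density known to satisfy $0<f(0)<\infty$. The squared rate for $f(0)$ is then $n^{-2s/(2s+1)}$ plus
$$\frac1T\ \ (\gamma<1),\qquad \frac{\log T}{T}\ \ (\gamma=1),\qquad T^{-2s/(2s+\gamma-1)}\ \ (\gamma>1).$$

Second, around CIR-type models we show that the sample carries at most a constant multiple of the information in $n$ independent draws. This holds for regular local changes of the density, including an increase of $\nu$, and uniformly in $\Delta\le1$.

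Third, in the persistent square-root case we compute the exact minimax constant at the origin and the efficiency of the gamma kernel.

The three orders displayed above have a precedent. They parallel the continuous-record rates for nondegenerate diffusions in dimension one, two and higher; see Dalalyan and Reiss (2007), Strauch (2018) and Amorino and Gloter (2021). A CIR process with integer $2\nu$ is indeed a squared radius in dimension $2\nu$. Here the dimension is fractional and unknown, the record is discrete, and the point $x$ may approach the singularity at any speed.

Section 2 defines the model and the estimator. Section 3 states the results, Section 4 gives an exact finite sample calculation, and Section 5 concludes. Proofs are in the Appendix.

## 2 Model and estimator

Let $a$ and $f$ be positive $C^1$ functions on $(0,\infty)$. We assume that $f$ is a density with distribution function $F$, and that $\int_2^\infty dx/(af)=\infty$. Let $X(t)$ be the stationary diffusion
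$$dX=\frac{(af)'}{f}(X)\,dt+\sqrt{2a(X)}\,dW,$$
instantaneously reflected at zero if it gets there. It is reversible and has marginal density $f$. Its Dirichlet form is $\mathcal E(u)=\int a u'^2f$, defined on all locally absolutely continuous $u\in L^2(f)$ for which the integral is finite.

We observe $X_i=X(i\Delta)$, $i=1,\dots,n$. Throughout,
$$0<\Delta\le1,\qquad T=n\Delta\ge n^{c_0},\tag{1}$$
for a fixed $c_0>0$.

Near zero, $a(x)\asymp x^\gamma$ and $f(x)=x^{\nu-1}e^{\ell(x)}$, where $\ell$ has $s$ derivatives. Put
$$\beta=2-\gamma,\qquad \kappa=\nu-\beta,\qquad \delta=\Delta^{1/\beta}.$$
Since $af\asymp x^{\kappa+1}$, Feller's test shows that zero is attainable if and only if $\kappa<0$. The number $\delta$ is the typical size of one step near zero. Define
$$R(y)=\int_y^2t^{-\kappa-1}dt,\qquad I(y)=\int_0^y\min(nt^\nu,Tt^\kappa)\frac{dt}{t}=\frac{n(y\wedge\delta)^\nu}{\nu}+T\int_{y\wedge\delta}^y t^{\kappa-1}dt.$$
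Thus $R(y)$ is, up to constants, the distance from $y$ to 2 in the natural scale of the diffusion. The quantity $I(y)$ adds up the effective sample sizes of the dyadic intervals below $y$. We define $w$, $w_0$ and $h_0$ by
$$w^{2s}I(w)=1,\qquad w_0=n^{-1/(2s+\nu)},\qquad h_0(x)=\{n(x\vee w_0)^{\nu-1}\}^{-1/(2s+1)}.\tag{2}$$
Here $w$ is the width of the boundary region, $w_0$ is its i.i.d. counterpart, and $h_0$ is the i.i.d. bandwidth.

We first estimate the exponent, which lies in a known interval $[\nu_-,\nu_+]\subset(0,\infty)$. Let $F_n$ be the empirical distribution function and $c_j=(-1)^{j-1}\binom sj$. For $v\ge eu$, put
$$\hat\nu(u,v)=\frac{1}{\log(v/u)}\sum_{j=1}^sc_j\log\frac{F_n(jv)}{F_n(ju)},\qquad V(u,v)=\frac{(nu^\nu)^{-1}+T^{-1}\int_u^vt^{-\kappa-1}dt}{\log^2(v/u)}.\tag{3}$$
We project $\hat\nu(u,v)$ onto $[\nu_-,\nu_+]$, and set it to $\nu_-$ if it is undefined. The estimator $\hat\nu$ uses a pair that minimizes $V$ subject to $u\ge\delta\wedge w$ and $eu\le v\le ew$.

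Next, let $K$ be bounded and supported on $[1,2]$, with $\int K=1$ and $\int t^jK(t)dt=0$ for $1\le j<s$. The density estimator is
$$\hat f(x)=x^{\hat\nu-1}\hat g(x),\qquad \hat g(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{X_i-x}{h}\Big)X_i^{1-\hat\nu},\qquad h=\begin{cases}w,&x\le w,\\ h_0(x),&x>w.\end{cases}\tag{4}$$

The tuning quantities $w$, $h_0$ and $V$ depend on $\nu$. In the estimator they are evaluated at a pilot value $\bar\nu$. This is $\hat\nu(1/\log n,e/\log n)$ rounded to the nearest point of $\{\nu_-+j/\log n:j\ge0\}\cap[\nu_-,\nu_+]$, which is Le Cam's discretization device. If $\nu$ is known, we take $\bar\nu=\hat\nu=\nu$.

## 3 Convergence properties

Fix an integer $s\ge2$, a number $\gamma\in[0,2)$ and a constant $M$. Let $\mathcal P$ be the class of models that satisfy the following two conditions.

**Condition 1.** *(condition on the density)*
On $(0,2]$, $f(x)=x^{\nu-1}e^{\ell(x)}$, where $\nu\in[\nu_-,\nu_+]$, $\ell\in C^s[0,2]$ and $\max_{j\le s}\|\ell^{(j)}\|_\infty\le M$.

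**Condition 2.** *(condition on the dynamics)*
On $(0,2]$, $M^{-1}\le a(x)/x^\gamma\le M$. Moreover, $\int_2^\infty(1-F)^2/(af)\le M$.

The rates, evaluated at the exponent of the model, are
$$\rho_0^2(x)=h_0(x)^{2s}+\frac{R(x\vee w)}{T},\qquad \rho^2(x)=\rho_0^2(x)+w^{2s}\log_+^2\frac wx.\tag{5}$$
The three terms in $\rho^2$ are the i.i.d. error, the cost of persistence and the cost of not knowing the exponent. A nonpositive estimate counts as an infinite logarithmic error.

**Theorem 1.** *(upper bounds)*
There are a constant $C$ and a sequence $o_n\to0$ such that, for all $P\in\mathcal P$, all $\Delta$ satisfying (1), all $x\in(0,1]$ and all $\lambda\ge1$,
$$P\big(|\log\hat f(x)-\log f(x)|>\lambda\rho(x)\big)+P\big(|\hat\nu-\nu|>\lambda w^s\big)\le C\lambda^{-2}+o_n.$$
If $\nu$ is known, then $P(|\log\hat g(x)-\ell(x)|>\lambda\rho_0(x))$ obeys the same bound for all $x\in[0,1]$.

These estimators ignore the order of the observations. The drift is a function of $a$ and $f$, so one might hope to do better by using the transitions. The next result limits this possibility.

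Fix $x_0\ge4$ and $C_0$, and write $\mathcal D=x\,d/dx$. Call a $C^2$ function $\psi$ on $(0,\infty)$ *$\Delta$-regular* if
$$|\psi|\le C_0,\qquad \Delta\big(|\mathcal D\psi|+|\mathcal D^2\psi|+|\mathcal D\psi|^2\big)\le C_0x^\beta\qquad\text{on }(0,x_0].$$
A *reference model* has
$$a(x)=x^\gamma/\beta^2,\qquad f(x)\propto x^{\nu-1}\exp\{-x^\beta+\psi_0(x)\},$$
where $\psi_0$ is 1-regular and vanishes on $[x_0,\infty)$. For $\gamma=1$ and $\psi_0=0$ this is the CIR process $dX=(\nu-X)dt+\sqrt{2X}\,dW$. For any $\gamma$, taking $\psi_0=x^\beta$ on $(0,2]$ gives a member of $\mathcal P$ when $M$ is large enough.

We write $KL_n$ for the Kullback–Leibler divergence between two laws of $(X_1,\dots,X_n)$.

**Theorem 2.** *(information inequality)*
Let $P$ be a reference model and $0<\Delta\le1$. Let $\varphi\in C^2(0,\infty)$ vanish on $[x_0,\infty)$. Suppose that $\varphi-\varepsilon\log x$ is $\Delta$-regular for some $\varepsilon\in[0,\beta/4]$ with $\varepsilon\log(1/\Delta)\le C_0$. Let $P_\varphi$ have the same function $a$, and density proportional to $e^\varphi f$. Then, for every $n$,
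$$KL_n(P_\varphi,P)\le Cn\int(e^\varphi-1)^2f,$$
where $C$ depends only on $\gamma,\nu,x_0$ and $C_0$.

Girsanov's theorem bounds the same divergence through $T\int a\varphi'^2f$. That bound is too large for narrow perturbations. It is infinite when $\varepsilon>0$ and zero is attainable in both models. Combining the two bounds gives the converse to Theorem 1.

**Theorem 3.** *(lower bounds)*
Let $P_0$ be a reference model with exponent $\nu_0\in(\nu_-,\nu_+)$ that satisfies Conditions 1 and 2 with $M/2$. Let $\mathcal P_n$ consist of the members of $\mathcal P$ with the same $a$ and with $\nu_0\le\nu\le\nu_0+1/\log n$. There is $c>0$ such that, for all large $n$, all $\Delta$ satisfying (1), all $x\in(0,1]$ and all estimators $\tilde f,\tilde\nu$,
$$\sup_{P\in\mathcal P_n}P\big(|\log\tilde f(x)-\log f(x)|\ge c\rho(x)\big)\ge\frac14,\qquad \sup_{P\in\mathcal P_n}P\big(|\tilde\nu-\nu|\ge cw^s\big)\ge\frac14.$$
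On the subclass with $\nu=\nu_0$, the same statement holds for estimators of $\ell(x)$, $x\in[0,1]$, with the rate $\rho_0(x)$.

The rates are therefore minimax, and knowing the diffusion coefficient does not improve them. Table 1 evaluates them at the boundary for fixed $\nu$. It follows by solving (2).

**Table 1:** Squared minimax rates at the origin, with $e_n=n^{-2s/(2s+\nu)}$

| Origin | $\ell(0)$, with $\nu$ known | $\nu$ |
|---|---|---|
| $\kappa<0$ (attainable) | $e_n+1/T$ | $e_n+1/(n\delta^\nu)$ |
| $\kappa=0$ (critical) | $e_n+(\log T)/T$ | $e_n+1/\{T\log(e+T^{-1/(2s)}/\delta)\}$ |
| $\kappa>0$ | $e_n+T^{-2s/(2s+\kappa)}$ | $e_n+T^{-2s/(2s+\kappa)}$ |

The term $e_n$ has the form familiar from i.i.d. estimation of an exponent of regular variation (Hall and Welsh, 1984). With known $\nu$ and sufficiently frequent sampling, the interior order $1/T$ extends to the boundary if and only if the boundary is attainable.

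For $\gamma=1$, the Feller condition $\nu\ge1$ holds exactly when the density has no pole. The last column then gives the accuracy with which this condition can be checked nonparametrically. If there is a pole and $\Delta\le w_0$, the rate for $\nu$ is $(\Delta^{1-\nu}/T)^{1/2}$. It is faster than $T^{-1/2}$ and does not depend on $s$.

A square-root diffusion with $0<f(0)<\infty$ is exactly critical, and in this case we can identify the constant. At the origin, the gamma kernel estimator of Chen (2000) and Bouezmarni and Rombouts (2006) is $\hat f_b(0)=(nb)^{-1}\sum_ie^{-X_i/b}$.

**Theorem 4.** *(exact constant and efficiency of the gamma kernel)*
Let $\gamma=1$, and fix $a$ with $a(x)/x\to a_0$ as $x\to0$. Let $\mathcal P_a$ consist of the members of $\mathcal P$ with this $a$ and with $\nu=1$. Suppose that one of them satisfies Conditions 1 and 2 with $M/2$. Assume (1) and $n^{-2s/(2s+1)}=o(T^{-1}\log T)$. Then
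$$\inf_{\tilde f}\sup_{P\in\mathcal P_a}\frac{T}{\log T}\,\frac{E(\tilde f(0)-f(0))^2}{f(0)}\longrightarrow\frac1{sa_0}.$$
For every $P\in\mathcal P_a$ with $f'(0)\ne0$ and every deterministic sequence $b\to0$,
$$\liminf\frac{T}{\log T}\,\frac{E(\hat f_b(0)-f(0))^2}{f(0)}\ge\frac1{a_0}.$$
If also $n^{-2/3}=o(T^{-1}\log T)$, the choice $b=T^{-1/2}\vee n^{-1/3}$ attains the last bound.

In the latter regime the gamma kernel is rate optimal at the origin. For twice differentiable densities with $f'(0)\ne0$, its efficiency is exactly one half.

## 4 Finite sample properties

The cost of persistence is large at ordinary sample sizes. Take the CIR process with $\nu=1$, so that $f(x)=e^{-x}$ and the first autocorrelation is $e^{-\Delta}$. Its eigenfunctions are the Laguerre polynomials, with eigenvalues $j=0,1,\dots$. The $j$th coefficient of $b^{-1}e^{-x/b}$ is $(1+b)^{-j-1}$. With $q=(1+b)^{-2}$, we obtain
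$$\operatorname{var}\hat f_b(0)=\sum_{j\ge1}q^{j+1}\frac1{n^2}\sum_{i,k=1}^ne^{-j\Delta|i-k|}.$$
Put $H=-q\log(1-q)$. Summing the geometric series gives
$$\frac{2H}{T}\Big(1-\frac1T\Big)\le\operatorname{var}\hat f_b(0)\le\frac{2H}{T}+\frac{q^2}{n(1-q)},$$
where the last term is the i.i.d. variance.

Let $n=2000$, $b=0.1$ and $\Delta=0.01$, so that the autocorrelation is about 0.99. The i.i.d. variance is 0.0020, whereas the true variance lies between 0.137 and 0.147. The i.i.d. standard error is too small by a factor of more than eight.

## 5 Conclusion

For sampled diffusions satisfying (1) and Conditions 1 and 2, we have found the minimax rates for the density up to the boundary and for its exponent. The effect of persistence at the origin is governed by whether the process can reach it.

Several questions remain. The proof of Theorem 1 uses the dynamics only through Lemma 1 below, so it applies to any stationary series that satisfies Conditions 1 and 2 and that variance inequality. The lower bounds are specific to diffusions. They do not cover duration models or the case $\gamma\ge2$, which includes lognormal volatility. We have also not treated adaptation to $s$ and $\gamma$, or confidence intervals that are valid uniformly in $\Delta$.

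## Appendix

Constants in $\lesssim$ and $\asymp$ never depend on $n$, $\Delta$ or $x$. In the two lemmas and the proof of Theorem 1 they are uniform over $\mathcal P$. Except in Lemma 1 and Theorem 2, $n$ is large.

### Two lemmas

**Lemma 1.** Let $g$ be bounded, $\bar g=\int gf$ and $G(y)=\int_0^y(g-\bar g)f$. Then
$$\operatorname{var}\Big(\frac1n\sum_ig(X_i)\Big)\le\frac1n\int g^2f+\frac2T\int_0^\infty\frac{G^2}{af}.$$

*Proof.* This is the $H_{-1}$ bound of Kipnis and Varadhan (1986) for a sampled process. Let $\sigma$ be the spectral measure of $g-\bar g$ for minus the generator. The variance is at most
$$\frac1n\int\Big(1+\frac2{e^{\lambda\Delta}-1}\Big)\sigma(d\lambda)\le\frac1n\int g^2f+\frac2T\int\frac{\sigma(d\lambda)}\lambda.$$
The last integral equals $\sup_u\{2\int(g-\bar g)uf-\mathcal E(u)\}$. By truncating $u$ and then freezing it outside $[1/j,j]$, we may assume that $u'$ has compact support. Then $\int(g-\bar g)uf=-\int Gu'$, and $-2Gu'-afu'^2\le G^2/(af)$. ∎

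We shall repeatedly use that, for $y\le2$,
$$F(y)\asymp y^\nu,\qquad \int_0^y\frac{F^2}{af}\lesssim y^{2\nu-\kappa}=y^{\nu+\beta}.\tag{6}$$

**Lemma 2.**

(a) $w_0\lesssim w\lesssim T^{-1/(2s+\nu)}$, $h_0(x)\le x\vee w_0$, and $\sup_{x\le1}\rho_0(x)\to0$ uniformly.

(b) If $x\lesssim w$, then $w^s\lesssim\rho_0(x)$.

(c) The minimum of $V$ in Section 2 is $O(w^{2s})$.

(d) Changing $\nu$ by $O(1/\log n)$ changes $w$, $h_0$, $\rho_0$ and $\rho$ by bounded factors. The same holds for $R$ and $V$ at arguments between a fixed negative power of $n$ and 1.

*Proof.* (a) For $y\le1$ we have $Ty^\nu/\nu\le I(y)\le ny^\nu/\nu$, which gives the bounds on $w$. The bound on $h_0$ follows from (2), as does $h_0\le w_0\vee n^{-1/(2s+1)}$. If $\kappa\le0$, then $R(w)\lesssim\log n$. If $\kappa>0$, then $R(w)\lesssim w^{-\kappa}\log n$ and $w^{-2s}=I(w)\lesssim Tw^\kappa\log n$. In both cases $R(w)/T\lesssim(T^{-1}+w^{2s})\log^2n\to0$.

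(b) If $w\le\delta$, then $w\asymp w_0\asymp h_0(x)$. If $w>\delta$, then $I(w)\gtrsim Tw^\kappa$, so $w^{2s}\lesssim w^{-\kappa}/T\lesssim R(x\vee w)/T$.

(c) If $w\le\delta$, then $V(w,ew)\lesssim(nw^\nu)^{-1}\asymp w^{2s}$. Otherwise put
$$\Lambda=1+\min\{\log(w/\delta),1/|\kappa|\},\qquad N=T\max(\delta^\kappa,w^\kappa).$$
Then $I(w)\lesssim N\Lambda$. Choose $[u,v]\subset[\delta,ew]$ with $\log(v/u)=\Lambda$, taking $u=\delta$ if $\kappa\le0$ and $v=ew$ if $\kappa>0$. On this interval $nt^\nu\ge Tt^\kappa\gtrsim N$. Hence $V(u,v)\lesssim1/(N\Lambda)\lesssim w^{2s}$.

(d) The numbers $\delta$, $w_0$ and $w$ all exceed a fixed negative power of $n$. On that range $y^{O(1/\log n)}\asymp1$. This proves the claim for $I$, $R$, $V$ and $h_0$, and hence for $w$ and $\rho_0$. The claim for $\rho$ then follows from (b). ∎

### Proof of Theorem 1

*The exponent.* First fix a deterministic pair $(u,v)$ with $eu\le v\le2/s$. The function
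$$A(y)=\log F(y)-\nu\log y=\log\int_0^1t^{\nu-1}e^{\ell(yt)}dt$$
has bounded $C^s[0,2]$ norm. Therefore $\sum_jc_jA(jy)=A(0)+O(y^s)$. Replacing $F_n$ by $F$ in (3) thus gives $\nu+O(v^s)$.

Let $Q(y)=F_n(y)/F(y)$. The difference $Q(jv)-Q(ju)$ is the empirical mean of a centred function $g$. Its primitive satisfies $|G|\le F/F(ju)$ on $(0,ju]$, $|G|\le1$ on $[ju,jv]$, and $G=0$ beyond $jv$. For $Q(ju)$ itself the first bound again holds, and $G=1-F$ beyond $ju$. Lemma 1 and (6) give
$$E\{Q(jv)-Q(ju)\}^2\lesssim V(u,v)\log^2(v/u),\qquad \operatorname{var}Q(ju)\lesssim\frac1{nu^\nu}+\frac{R(u)}T.\tag{7}$$
On the event that all $Q(ju)$ and $Q(jv)$ are at least $1/2$, we have
$$|\hat\nu(u,v)-\nu|\lesssim v^s+S,\qquad S=\sum_j\frac{|Q(jv)-Q(ju)|}{\log(v/u)},\qquad ES^2\lesssim V(u,v).\tag{8}$$

For the pilot pair, $v^s=O(\log^{-2}n)$, and both bounds in (7) are at most a power of $\log n$ divided by $T$. Hence $|\bar\nu-\nu|\le2/\log n$ with probability tending to one uniformly. At most five grid points satisfy this inequality. By a union bound, we may treat $\bar\nu$ as one such deterministic point.

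By Lemma 2(c) and (d), the selected pair has $v\lesssim w$ and $V(u,v)\lesssim w^{2s}$. In particular,
$$(nu^\nu)^{-1}+u^{-\kappa}/T\lesssim w^{2s}\log^2n.$$
Since $R(u)\lesssim(1+u^{-\kappa})\log n$, both bounds in (7) tend to zero. Thus (8) holds with probability tending to one. Markov's inequality proves the assertion for $\hat\nu$.

*The density.* For $|\theta|\le\nu_+$, put
$$g_\theta(y)=\frac{e^{-\ell(x)}}hK\Big(\frac{y-x}h\Big)y^{1-\nu}\Big(\frac y{x+h}\Big)^\theta,\qquad H_n(\theta)=\frac1n\sum_ig_\theta(X_i).$$
With $\hat\theta=\nu-\hat\nu$ and $H=EH_n$,
$$\frac{\hat f(x)}{f(x)}=\Big(1+\frac hx\Big)^{\hat\theta}H_n(\hat\theta),\qquad H(\theta)=\int K(t)\Big(\frac{x+ht}{x+h}\Big)^\theta e^{\ell(x+ht)-\ell(x)}dt.$$

Let $g$ be either $g_\theta$ or $\partial_\theta g_\theta$. It is supported on $[x+h,x+2h]$, and
$$\int|g|f\lesssim1,\qquad \int g^2f\lesssim h^{-1}(x+h)^{1-\nu}.$$
Its primitive satisfies $|G|\lesssim F$ below $x+h$, $|G|\lesssim1$ up to 2, and $|G|\lesssim1-F$ beyond 2. Put $S'=\sup_\theta|H_n(\theta)-H(\theta)|$. Bound $S'$ by the value at $\theta=0$ plus the integral of the absolute derivative. Lemma 1 then gives
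$$ES'^2\lesssim\frac1{nh(x+h)^{\nu-1}}+\frac{R(x\vee w)}T\lesssim\rho_0^2(x).\tag{9}$$
For the boundary bandwidth, the last step uses $(nw^\nu)^{-1}\lesssim w^{2s}$ and Lemma 2(b).

If the boundary bandwidth is used, then $x\le h\asymp w$ and $H(\theta)=1+O(h^s+|\theta|)$. With probability tending to one, it follows that
$$|\log\hat f(x)-\log f(x)|\lesssim w^s+S'+|\hat\theta|\{1+\log_+(w/x)\}.$$

Otherwise $x\gtrsim w$ and $h\asymp h_0(x)\lesssim x$. On $[0,2h]$, the $s$th derivative of $y\mapsto(1+y/x)^\theta e^{\ell(x+y)}$ is $O(1+|\theta|x^{-s})$. The moment conditions on $K$ give
$$|\hat f(x)/f(x)-1|\lesssim h^s(1+|\hat\theta|w^{-s})+S',$$
and the right side tends to zero in probability.

In both cases (8), (9), Lemma 2(b) and Markov's inequality give the assertion. If $\nu$ is known, then $\hat g(x)e^{-\ell(x)}=H_n(0)=1+O(h^s+S')$, also at $x=0$. This proves the last statement. ∎

### Proof of Theorem 2

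The map $x\mapsto x^\beta$ changes $a$ into the identity function, and $(\nu,\varepsilon)$ into $(\nu/\beta,\varepsilon/\beta)$. It preserves both sides of the inequality, and it preserves regularity up to constants. We may thus assume that $\gamma=\beta=1$ and $\varepsilon\le1/4$.

*Step 1: explicit kernels.* Put $\mu(dz)=z^{\nu-1}dz$, $D(x,z)=(\sqrt x-\sqrt z)^2$ and
$$\Phi(\zeta)=e^{-2\zeta}\sum_{j\ge0}\frac{\zeta^{2j}}{j!\,\Gamma(\nu+j)}.$$
The series is $\zeta^{1-\nu}$ times the modified Bessel function of order $\nu-1$ at $2\zeta$. The standard Bessel expansions give, locally uniformly in $\nu>0$,
$$\Phi(\zeta)\asymp(1+\zeta)^{1/2-\nu},\qquad |\Phi'(\zeta)/\Phi(\zeta)|\lesssim(1+\zeta)^{-1}.$$

We use the following two transition densities (Feller, 1951). The process with generator $z\partial^2+\nu\partial$ has, with respect to $\mu$, the symmetric transition density
$$q_t(x,z)=t^{-\nu}\Phi(\sqrt{xz}/t)e^{-D/t}\asymp t^{-1/2}(t+\sqrt{xz})^{1/2-\nu}e^{-D/t}.\tag{10}$$
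The CIR process has transition density $e^{(x+z)/2}k_t(x,z)$ with respect to $e^{-z}\mu(dz)$, where
$$k_t=(1-e^{-t})^{-\nu}\Phi(B\sqrt{xz})e^{-BD-\tau(x+z)},\qquad B=\frac1{2\sinh(t/2)},\qquad \tau=\frac{\tanh(t/4)}2.$$
For $t\le1$ we have $0.95\le tB\le1$ and $\tau\le1/8$.

For a kernel $g_t(x,z)$, write
$$[g_t]=|g_t|+t|\partial_tg_t|+\sqrt{tz}\,|\partial_zg_t|.$$
Logarithmic differentiation gives $[k_t]\lesssim\{1+D/t+\tau(x+z)\}k_t$. The only term that needs comment is $\sqrt t\,B\sqrt x/(1+B\sqrt{xz})$. It is bounded if $x\le4z$, and it is at most $2\sqrt{D/t}$ otherwise. Absorbing the polynomial factors in the exponentials, we obtain
$$[k_t]\lesssim q_{1.1t},\qquad k_t\gtrsim e^{-(x+z)/8}q_t\qquad(t\le1).\tag{11}$$

*Step 2: perturbed kernels.* Put
$$m(dz)=e^{-z+\psi_0}\mu(dz),\qquad \tilde m=e^\varphi m,\qquad \eta=e^\varphi-1.$$
The function $\eta$ is bounded and is supported in $(0,x_0]$. Both measures have total mass of order one. Let $p_t$ and $\tilde p_t$ be the transition densities of the two models with respect to $m$ and $\tilde m$.

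We have $\tilde m(dz)=z^{\nu+\varepsilon-1}e^{-z+\psi}dz$, where $\psi=\psi_0+\varphi-\varepsilon\log z$. Multiplication by $e^{\psi/2}$ transforms its generator into the CIR generator of index $\nu+\varepsilon$ minus the potential
$$U=\tfrac12\{z\psi''+(\nu+\varepsilon-z)\psi'\}+\tfrac14z\psi'^2.$$
This follows by integration by parts in the Dirichlet form. There is no boundary term at zero, because $\psi'$ is bounded there. Regularity on $(0,x_0]$, together with $\psi=-\varepsilon\log z$ beyond $x_0$, gives $\Delta\|U\|_\infty\lesssim1$.

Hence $\tilde p_t(x,z)=e^{(x+z-\psi(x)-\psi(z))/2}k^U_t(x,z)$, with the Dyson series
$$k^U_t=\sum_{j\ge0}(-t)^j\int_{r_0+\dots+r_j=1}k_{r_0t}Uk_{r_1t}\cdots Uk_{r_jt}\,dr.$$
Here the $r_i$ are nonnegative, and the kernels and their compositions have index $\nu+\varepsilon$. Apply (11) to each factor and use the semigroup property of $q$. The operator $t\partial_t$ produces $O(j+1)$ terms of the same size. The operator $\sqrt{tz}\,\partial_z$ produces the integrable factor $r_j^{-1/2}$. For $t\le\Delta$, the bracket $[\,\cdot\,]$ of the $j$th term is therefore at most $C^{j+1}/\Gamma(j+1/2)$ times the kernel $q_{1.1t}$ of index $\nu+\varepsilon$. These bounds are summable.

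By (10), raising the index by $\varepsilon$ multiplies $q_t$ by at most $Ct^{-\varepsilon}$. For $z\le x_0$ and $t\le\Delta$, we also have $e^{-\psi(x)/2}\lesssim1+D/t$ and $\sqrt{tz}\,|\psi'(z)|\lesssim1$. The same argument applies to $p$, with $\varepsilon=0$. Consequently,
$$[\tilde p_t]\lesssim t^{-\varepsilon}e^{x/2}q_{1.2t},\qquad [p_t]\lesssim e^{x/2}q_{1.2t}\qquad(x>0,\ z\le x_0,\ t\le\Delta).\tag{12}$$
The Feynman–Kac formula gives $k_t^U\ge e^{-t\|U\|_\infty}k_t$. Applying this to the reference model and using (11), we get
$$p_\Delta(x,y)\gtrsim q_\Delta(x,y)\qquad(x,y>0).\tag{13}$$

*Step 3: an identity without derivatives of $\varphi$.* Let $u_t=\tilde p_t(x,\cdot)$ and $v_t=p_{\Delta-t}(y,\cdot)$. Dots denote derivatives in $t$, and primes derivatives in $z$. Both functions lie in both form domains. For $v_t$ this holds because $\tilde m\lesssim m$. For $u_t$ it follows from (12) and from $m=\tilde m$ beyond $x_0$. The two heat equations give
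$$\frac d{dt}\int u_tv_t\,d\tilde m=\int\eta\,(u_t\dot v_t-zu_t'v_t')\,dm,\qquad \frac d{dt}\int u_tv_t\,dm=-\int\eta\,(\dot u_tv_t+zu_t'v_t')\,dm.$$

By strong continuity of the semigroups, $\int u_tv_t\,d\tilde m\to p_\Delta(x,y)$ in $L^2(\tilde m)$, as a function of $x$, when $t\to0$. Likewise $\int u_tv_t\,dm\to\tilde p_\Delta(x,y)$ in $L^2(m)$, as a function of $y$, when $t\to\Delta$. Integrate the first equation over $(0,\Delta/2)$ and the second over $(\Delta/2,\Delta)$. For almost all $(x,y)$,
$$\begin{aligned}\tilde p_\Delta-p_\Delta={}&-\int_0^\Delta\!\!\int\eta zu_t'v_t'\,dm\,dt-\int\eta u_{\Delta/2}v_{\Delta/2}\,dm\\&+\int_0^{\Delta/2}\!\!\int\eta u_t\dot v_t\,dm\,dt-\int_{\Delta/2}^\Delta\!\int\eta\dot u_tv_t\,dm\,dt.\end{aligned}$$

Each time derivative falls on a kernel whose time argument is at least $\Delta/2$. By (12), all the integrals converge absolutely, and
$$|\tilde p_\Delta-p_\Delta|(x,y)\lesssim e^{(x+y)/2}\iint q_{1.2t}(x,z)|\eta(z)|q_{1.2(\Delta-t)}(z,y)\,\mu(dz)\,\pi(dt).\tag{14}$$
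Here $\pi$ is the sum of the measure $t^{-1/2-\varepsilon}(\Delta-t)^{-1/2}dt$ on $(0,\Delta)$ and a mass $\Delta^{-\varepsilon}$ at $\Delta/2$. Its total mass is $O(\Delta^{-\varepsilon})=O(1)$.

*Step 4: the divergence.* By the Cauchy–Schwarz inequality and the semigroup property, the square of the double integral in (14) is at most
$$Cq_{1.2\Delta}(x,y)\iint q_{1.2t}(x,z)\eta(z)^2q_{1.2(\Delta-t)}(z,y)\,\mu(dz)\,\pi(dt).$$
By (10) and (13),
$$\frac{q_{1.2\Delta}(x,y)}{p_\Delta(x,y)}\lesssim e^{D(x,y)/(6\Delta)}\le e^{\{D(x,z)+D(z,y)\}/(3\Delta)}.$$
Moreover $q_{1.2t}\,e^{D/(3\Delta)}\lesssim q_{2t}$ for $t\le\Delta$, and $q_{2t}$ integrates to one. Since $e^xm(dx)\lesssim\mu(dx)$, integrating in $x$ and $y$ gives
$$\iint\frac{(\tilde p_\Delta-p_\Delta)^2}{p_\Delta}\,dm\,dm\lesssim\int\eta^2d\mu\lesssim\int\eta^2f.$$

With respect to $m(dy)$, the two transition densities differ by
$$(1+\eta(y))(\tilde p_\Delta-p_\Delta)+\eta(y)p_\Delta.$$
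Their $\chi^2$ divergence, averaged over the stationary law of $P_\varphi$, is therefore $O(\int\eta^2f)$. So is the $\chi^2$ divergence between the initial laws. The chain rule and the inequality $KL\le\chi^2$ complete the proof. ∎

### Proof of Theorem 3

We need a second bound on the divergence. Suppose that two models have the same $a$, and densities $f$ and $\tilde f\propto e^\xi f$, where $\xi'$ is continuous and compactly supported in $(0,\infty)$. Their drifts differ by $a\xi'$. Girsanov's theorem for the whole path gives
$$KL_n\le2\|\xi\|_\infty+\frac T4\int a\xi'^2\tilde f,\tag{15}$$
where the first term bounds the divergence of the initial laws.

By Le Cam's two-point method (Tsybakov, 2009, Chapter 2), it suffices to treat each term of (5) separately. For each we need an alternative in $\mathcal P_n$ that shifts the target by the required order and whose sample law is within total variation $1/2$ of that under $P_0$.

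The alternatives have density $e^\varphi f_0/Z$, where $Z$ is the normalizing constant and $\varphi$ vanishes on $[2,\infty)$. The log density at $x$ changes by $\varphi(x)-\log Z$. The tail integral in Condition 2 is divided by $Z$, and $Z\to1$ in each case below. It thus remains to check the smoothness, the separation and the divergence.

Fix a smooth function $\chi$ that equals 1 on $[0,1]$, decreases strictly on $[1,2]$ and vanishes on $[2,\infty)$. Let $c_1>0$ be a small constant. By Lemma 2(d), we may evaluate all rates at $\nu=\nu_0$.

*The i.i.d. term.* Let $h=h_0(x)$ and
$$\varphi(y)=\begin{cases}c_1h^s\chi(4|y-x|/h),&x\ge w_0,\\ c_1h^s\chi(y/h),&x<w_0.\end{cases}$$
The $C^s$ norm of $\varphi$ is $O(c_1)$, and $\varphi(x)=c_1h^s$. Its support has probability $O(h(x\vee w_0)^{\nu-1})=o(1)$, so $\log Z=o(h^s)$.

Wherever $\varphi'\ne0$ we have $y\gtrsim h$. Hence
$$|\mathcal D\varphi|+|\mathcal D^2\varphi|+|\mathcal D\varphi|^2\lesssim y^2h^{s-2}\lesssim y^\beta.$$
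Theorem 2 applies with $\varepsilon=0$, and gives $KL_n\lesssim c_1^2nh^{2s+1}(x\vee w_0)^{\nu-1}=c_1^2$.

*The persistence term.* Take $z=x\vee w$ if $\kappa\ge0$, and $z=1$ if $\kappa<0$. In both cases $R(z)\asymp R(x\vee w)$. Put
$$\xi_z(y)=\int_y^\infty t^{-\kappa-1}\{1-\chi(t/z)\}\chi(t)\,dt,\qquad \varphi=\frac{c_1\xi_z}{\sqrt{TR(z)}}.\tag{16}$$
The function $\varphi$ is nonincreasing and is constant on $[0,z]$. Thus $\varphi(x)=\|\varphi\|_\infty\asymp c_1\sqrt{R(z)/T}$, which tends to zero. We have $Z\le1+F_0(2)(e^{\varphi(x)}-1)$ and $F_0(2)<1$, so $\varphi(x)-\log Z\gtrsim\varphi(x)$. By (15), $KL_n\lesssim c_1^2+o(1)$.

The $C^s$ norm of $\varphi$ is $O(c_1)$ provided that $Tz^{2s+2\kappa}R(z)\gtrsim1$. We check this in the three cases.

- For $\kappa<0$ it is immediate, since $z=1$.
- For $\kappa>0$ it follows from $R(z)\gtrsim z^{-\kappa}$ and $1\le z^{2s}I(z)\lesssim Tz^{2s+\kappa}$.
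- For $\kappa=0$ it holds at $z=w$, because $I(w)\lesssim T\log n\lesssim TR(w)$. It then holds for $w\le z\le1$, because $z^{2s}\log(2/z)$ is increasing there.

These two alternatives leave $\nu$ unchanged. Together with Pinsker's inequality, they prove the statement for known $\nu$.

*The exponent term.* Let $\varepsilon=c_1w^s$ and $\varphi_v(y)=\varepsilon\chi(y/v)\log(y/v)$. The alternative is given by $\varphi_w$. Its exponent is $\nu_0+\varepsilon$, and $\varepsilon\log n\to0$. Its function $\ell$ changes by $\varphi_w-\varepsilon\log y-\log Z$. This change is constant on $(0,w]$, and its $C^s$ norm is $O(\varepsilon w^{-s})=O(c_1)$.

We have $|\log Z|\lesssim\varepsilon w^\nu$. For $x\le w/e$ the log density therefore changes by an amount of order $\varepsilon\log(w/x)$. For $x>w/e$, the last term in (5) is $O(\rho_0^2(x))$ by Lemma 2(b), so it is already covered.

To bound the distance, we pass through the model given by $\varphi_v$ with $v=w\wedge\delta$. This intermediate model need not belong to $\mathcal P$. The function $\psi=\varphi_v-\varepsilon\log y$ is $O(\varepsilon\log n)$ on $(0,x_0]$. Both $\mathcal D\psi$ and $\mathcal D^2\psi$ are $O(\varepsilon)$ and vanish on $(0,v]$. Moreover $\Delta\varepsilon\le v^\beta$, since $\delta^\beta=\Delta$ and $w^s\le w^\beta$. Hence $\psi$ is $\Delta$-regular, and Theorem 2 gives
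$$KL_n(P_{\varphi_v},P_0)\lesssim n\varepsilon^2v^\nu\lesssim\varepsilon^2I(w)=c_1^2.$$

If $w>\delta$, the difference $\varphi_w-\varphi_\delta$ is $O(\varepsilon\log n)$. Its derivative is $O(\varepsilon/y)$ and is supported on $[\delta,2w]$. By (15),
$$KL_n(P_{\varphi_w},P_{\varphi_\delta})\lesssim o(1)+\varepsilon^2T\int_\delta^{2w}y^{\kappa-1}dy\lesssim o(1)+c_1^2.$$
For small $c_1$, Pinsker's inequality and the triangle inequality bound the total variation distance by $1/2$. This proves the two remaining statements. ∎

### Proof of Theorem 4

*Upper bound.* Use $(nh)^{-1}\sum_iK(X_i/h)$ with $h=T^{-1/(2s)}\vee n^{-1/(2s+1)}$. Its mean is $\bar g=f(0)+O(h^s)$, and $h^{2s}+(nh)^{-1}=o(T^{-1}\log T)$. In Lemma 1 we have $|G|\lesssim y/h$ on $(0,2h]$, and $G=\bar g(1-F)$ beyond $2h$. Uniformly over $\mathcal P_a$,
$$\int\frac{G^2}{af}\le O(1)+\bar g^2\int_h^2\frac{dy}{af}=\Big\{\frac{f(0)}{a_0}+o(1)\Big\}\log\frac1h.\tag{17}$$
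Since $\log(1/h)\le(\log T)/(2s)$, the upper bound follows.

*Lower bound.* Take $f$ from a model that satisfies the conditions with $M/2$. Use $\xi_z$ from (16), with $\kappa=0$, and let $f_\theta\propto e^{\theta\xi_z}f$. Choose $z=T^{-1/(2s)}\log T$ and $|\theta|\le T^{-1/2}$. The $C^s$ norm of $\theta\xi_z$ tends to zero, so these models belong to $\mathcal P_a$.

Since $\xi_z(y)=\log_+\{1/(y\vee z)\}+O(1)$, we have $\partial_\theta f_\theta(0)\sim f(0)\log(1/z)$. By Girsanov's theorem, the Fisher information of the whole path on $[0,T]$ is
$$J(\theta)=\operatorname{var}_\theta\xi_z(X_1)+\frac T2\int a\xi_z'^2f_\theta\sim\frac T2a_0f(0)\log\frac1z.\tag{18}$$
Both relations are uniform in $\theta$.

We use the van Trees inequality (Gill and Levit, 1995). It bounds the Bayes risk from below by the squared prior mean of $\partial_\theta f_\theta(0)$, divided by the sum of the prior mean of $J$ and the Fisher information of the prior. For the squared-cosine prior on $[-T^{-1/2},T^{-1/2}]$, the last quantity is $\pi^2T=o(J)$. The Bayes risk is therefore at least
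$$\{1+o(1)\}\frac{2f(0)\log(1/z)}{a_0T}\sim\frac{f(0)\log T}{sa_0T}.$$
Since $f_\theta(0)\to f(0)$ uniformly, the first assertion follows.

*The gamma kernel.* Fix $P\in\mathcal P_a$ with $f'(0)\ne0$, and let $g(y)=b^{-1}e^{-y/b}$. The bias is $bf'(0)+o(b)$. Apply the Cramér–Rao inequality at $\theta=0$ to the family $f_\theta\propto e^{\theta\xi_b}f$. The derivative of the mean of the estimator is
$$\operatorname{cov}(g(X_1),\xi_b(X_1))\sim f(0)\log(1/b).$$
Together with (18) for $z=b$, this gives
$$E(\hat f_b(0)-f(0))^2\ge\{1+o(1)\}\Big\{b^2f'(0)^2+\frac{2f(0)\log(1/b)}{a_0T}\Big\}.$$
If $b\ge T^{-1/2}\log T$, the first term is of larger order than $T^{-1}\log T$. Otherwise $2\log(1/b)\ge\{1+o(1)\}\log T$. This proves the lower bound.

For attainment, note that $\int g^2f\lesssim1/b$. Also $|G|\lesssim y/b$ on $(0,b]$, $|G|\le\bar g$ everywhere, and $|G|\lesssim1-F$ on $[2,\infty)$. Thus (17) holds with $h=b$. For the stated bandwidth, $b^2+(nb)^{-1}=o(T^{-1}\log T)$ and $2\log(1/b)\le\log T$. Lemma 1 completes the proof. ∎
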